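# Exact minimax simultaneous estimation of a high-dimensional normal mean under a small proportion of replacements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sample of size $n$ from a $p$-variate normal distribution, with $p/n\to\delta\in(0,\infty)$. A proportion $\varepsilon<\frac12$ of the points may be replaced after the sample has been seen. We ask how accurately all linear combinations of the mean can be estimated simultaneously. For known scatter, this amounts to asking for the smallest diameter of a confidence region. An affine equivariant $L$-estimate is shown to have limiting standardized error at most an explicit number $R(\delta,\varepsilon)$. The main theorem states that $R$ is the exact minimax error over all estimates, with the scatter known or unknown, if and only if a one-dimensional integral inequality holds. The inequality holds for every $\delta$ when $\varepsilon$ is small enough, and as $\delta\to0$ it holds up to $\varepsilon\approx0.39\sqrt\delta$. As a consequence, a high-dimensional form of Hampel's problem is solved, for efficiencies above about 74%, by a constrained $L$-estimate with breakdown point $\frac12$.

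*Key words and phrases.* Breakdown, confidence regions, gross error sensitivity, $L$-estimates, minimax, robustness.

## 1. Introduction and summary

A robust estimate of location has to balance sampling error against the error caused by bad observations. In one dimension this balance is described exactly by the theorems of Huber (1964, 1968) and Hampel; see Hampel, Ronchetti, Rousseeuw and Stahel (1986). Kent and Tyler (1996) asked how local and global robustness interact for multivariate data, and introduced constrained $M$-estimates to obtain both. When the dimension $p$ is comparable with the sample size $n$, the best possible error is now known to be of order $\sqrt{p/n}+\varepsilon$, for contamination $\varepsilon$ bounded away from $\frac12$. An order of magnitude cannot describe the trade-off, because efficiency and sensitivity are the constants which it omits. In this paper we find the constants, for small $\varepsilon$, in the problem of estimating all linear combinations of the location vector at once.

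Let $X=(x_1,\dots,x_n)$ be a sample from $N_p(\mu,\Sigma)$, with $\Sigma$ positive definite. Limits are taken along a fixed sequence $p=p(n)$ with $p/n\to\delta\in(0,\infty)$. For $0\le\varepsilon<\frac12$, let $\mathcal N_\varepsilon(X)$ be the set of data sets $Z$ obtained by replacing at most $\varepsilon n$ points of $X$, as in Donoho and Huber (1983). An *estimate* is a Borel function $T(Z;v)$, intended to estimate $v'\mu$. It need not be linear in $v$. Its error is

$$\mathcal E_\varepsilon(T)=\sup_{Z\in\mathcal N_\varepsilon(X)}\ \sup_{|v|=1}\ \frac{|T(Z;v)-v'\mu|}{(v'\Sigma v)^{1/2}}.\tag{1.1}$$

If $T(Z;v)=v'\hat\mu(Z)$, this is the largest Mahalanobis error of $\hat\mu$. Define

$$r_T(\delta,\varepsilon)=\inf\Big\{r:\sup_\mu P_{\mu,I}\{\mathcal E_\varepsilon(T)>r\}\to0\Big\},\qquad r^*(\delta,\varepsilon)=\inf_T r_T(\delta,\varepsilon).$$

Thus $r^*$ is the minimax error when $\Sigma=I$ is known. For an affine equivariant estimate, the distribution of (1.1) does not depend on $(\mu,\Sigma)$.

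Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put

$$b(t)=\tfrac12\{\Phi^{-1}(t+\varepsilon)-\Phi^{-1}(t-\varepsilon)\},\qquad\varepsilon<t<1-\varepsilon,$$

and $b(t)=\infty$ for other $t$. Define $R=R(\delta,\varepsilon)$ as the unique solution of

$$\int_0^1\{R-b(t)\}_+^2\,dt=\delta.\tag{1.2}$$

When $\varepsilon=0$, $R=\sqrt\delta$ is the limiting half-width of Scheffé's intervals. When $\delta\to0$, $R$ tends to $\Phi^{-1}(\frac12+\varepsilon)$, the maximum bias of the univariate median under replacement.

The $L$-estimate with weights proportional to $(R-b)_+$, applied to the projected data, has limiting error at most $R$ and needs no knowledge of $\Sigma$. Our main result, Theorem 4.1, is that **$r^*=R$ if and only if the explicit Condition 4.1 holds.** For every $\delta$ the condition holds on an interval $0\le\varepsilon\le\varepsilon_0(\delta)$ of positive length. Where it fails, we prove that $r^*<R$ and give lower bounds, but we do not determine $r^*$. Nor do we find the exact constant for point estimates, or treat the estimation of scatter.

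Section 2 relates the problem to earlier work. The $L$-estimate is studied in Section 3, and the minimax theorem is given in Section 4. Section 5 concerns the cost of not knowing $\varepsilon$. In Section 6 we obtain the trade-off between efficiency and sensitivity. Section 7 shows that no point estimate attains $R$ when $\varepsilon$ is small and positive. All proofs are in the Appendix. Throughout, $G$ is a standard normal variable, and a *standard sample* is a sample from $N_p(0,I)$.

## 2. Motivation

*Relationship to constrained $M$-estimates.* Kent and Tyler (1996) measure the local robustness of a location vector by a variance factor $\alpha$ and a gross error sensitivity $G_1$. For their biweighted estimates with breakdown point $\frac12$, they find that $\alpha$ and $G_1/\sqrt p$ can both tend to 1 as $p\to\infty$. These limits are the best possible, since an influence function at the standard normal satisfies $E\{x'\mathrm{IF}(x)\}=p$. The trade-off thus seems to disappear in high dimensions. However, a bias of $\sqrt p\,\varepsilon$ is far larger than necessary. He and Simpson (1993) study this limitation of locally linear estimates. We therefore work with the actual error (1.1), and recover indices of local robustness from it afterwards.

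*Relationship to minimax theory.* Chen, Gao and Ren (2018) established the rate $\sqrt{p/n}+\varepsilon$ under Huber's contamination model. Peng and Neykov (2026) give rates under replacement up to the breakdown point. Diakonikolas, Gao, Kane and Luo (2026) study the diameter of confidence regions which adapt to $\varepsilon$. Lugosi and Mendelson (2021) obtain optimal rates from trimmed means of projections.

Fewer results concern constants. Dalalyan and Minasyan (2022) obtain full efficiency when the contamination is negligible compared with the sampling error. Donoho and Montanari (2015) solve a minimax problem for regression with $p/n\to\delta$, within the family of Huber's estimates. We know of no earlier exact solution over all estimates in the normal location model with $\delta$ and $\varepsilon$ both fixed and positive.

*Relationship to projection pursuit.* Montanari and Zhou (2022) showed that the limiting one-dimensional projections of a standard sample lie within Wasserstein distance $\sqrt\delta$ of $N(0,1)$. Sampling therefore moves a quantile function by at most $\sqrt\delta$ in $L^2$, while replacement shifts its argument by at most $\varepsilon$. Equation (1.2) is the result of balancing these two effects.

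The converse is harder, because an estimate of $v'\mu$ may use the other $p-1$ coordinates of the data. We have to show that a sample looks, in all coordinates, like one in which a least favorable projection has been planted. A symmetry of the planted model then produces two samples with different means and most points in common.

Three borrowed ideas are used for this. The least favorable projection is reached by the iteration of Bolthausen (2014), which Montanari and Zhou (2024) applied to projections. Condition 4.1 is their contraction condition for our function $f$, and is an analogue of the condition of de Almeida and Thouless (1978). Critical points are counted by the Kac–Rice method, as in Maillard, Ben Arous and Biroli (2020). Finally, Huang (2024) used such a count to compare a null model with a planted model for the Ising perceptron.

## 3. An affine equivariant $L$-estimate

Call $J\in L^2(0,1)$ a *weight function* if it is nonnegative, symmetric about $\frac12$, zero outside $(\varepsilon,1-\varepsilon)$, and has integral 1. Let $Q_{Z,v}$ be the empirical quantile function of $v'z_1,\dots,v'z_n$, and set

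$$T_J(Z;v)=\int_0^1J(t)\,Q_{Z,v}(t)\,dt.$$

This estimate is affine equivariant, in the sense that $T_J(AZ+y;v)=T_J(Z;A'v)+v'y$. It requires no estimate of scale, and for each $v$ it is computed by sorting.

**Theorem 3.1.** *For every $\delta>0$, every $0\le\varepsilon<\frac12$ and every weight function $J$,*

$$r_{T_J}(\delta,\varepsilon)\le\int Jb+\sqrt\delta\,\|J\|_2.\tag{3.1}$$

*The minimum of the right side is $R$, and it is attained by $J^*=(R-b)_+/\int(R-b)_+$.*

The constant weight function, which gives the trimmed mean, shows that

$$R\le\Big(\frac{\delta}{1-2\varepsilon}\Big)^{1/2}+\frac{\phi\{\Phi^{-1}(2\varepsilon)\}}{1-2\varepsilon}.\tag{3.2}$$

## 4. The minimax problem

It is convenient to write the optimal weights on the normal scale. Let

$$a(g)=b\{\Phi(g)+\varepsilon\},\qquad f(g)=\{R-a(g)\}_+ .$$

Then (1.2) reads $Ef(G)^2=\delta$. Where $a$ is finite we have $\Phi(g+2a)=\Phi(g)+2\varepsilon$, and so

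$$f'(g)=\tfrac12\big[1-e^{2a(g)\{g+a(g)\}}\big]\,1\{a(g)<R\}\quad\text{a.e.}\tag{4.1}$$

**Condition 4.1.** $Ef'(G)^2\le\delta$.

**Theorem 4.1.** *Let $\delta>0$ and $0\le\varepsilon<\frac12$.*

(a) *If Condition 4.1 holds, then $r^*(\delta,\varepsilon)=R(\delta,\varepsilon)$. More precisely, for every $r<R$ and every estimate $T$,*

$$\liminf_{n\to\infty}\ \sup_\mu P_{\mu,I}\{\mathcal E_\varepsilon(T)>r\}\ge\tfrac12.$$

(b) *If Condition 4.1 fails, then $r^*(\delta,\varepsilon)\le r_{T_{J^*}}(\delta,\varepsilon)<R(\delta,\varepsilon)$.*

The lower bound in (a) allows $T$ to know $\Sigma$, whereas $T_{J^*}$ does not use it. Under Condition 4.1, therefore, nothing is lost by not knowing the scatter, even when $p>n$.

**Corollary 4.1.** *Let $\Sigma=I$ and assume Condition 4.1. Say that a region $C(Z)$ covers if $\mu\in C(Z)$ for all $Z\in\mathcal N_\varepsilon(X)$. For $r>R$ there are regions of diameter at most $2r$ which cover with probability tending to 1, uniformly in $\mu$. For $r<R$, any such regions have minimum coverage probability at most $\frac12+o(1)$.*

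The lower bound rests on the following property of normal samples.

**Theorem 4.2.** *Assume Condition 4.1 with $\varepsilon>0$, and let $0<r<R$. There are $\varepsilon'<\varepsilon$, two standard samples $X$ and $\tilde X$ on one probability space, and a random unit vector $v$, such that with probability tending to 1,*

$$\tilde x_i=x_i+2rv\quad\text{for all but at most }2\varepsilon'n\text{ indices }i.$$

It is essential that $v$ depend on the samples. With a fixed $v$, one could not go beyond $r=\Phi^{-1}(\frac12+\varepsilon)$.

The next result describes the range of Condition 4.1 and gives lower bounds which hold without it.

**Theorem 4.3.**

(a) *For every $\delta>0$ there is $\varepsilon_0(\delta)>0$ such that Condition 4.1 holds for $0\le\varepsilon\le\varepsilon_0(\delta)$.*

(b) *There is a constant $\kappa_0\approx0.39$ with the following property. If $\varepsilon=\kappa\sqrt\delta$ with $\kappa$ fixed, then for all small $\delta$ the condition holds if $\kappa<\kappa_0$ and fails if $\kappa>\kappa_0$.*

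(c) *For all $\delta$ and $\varepsilon$,*

$$r^*\ge\max\big[\sqrt\delta+\Phi^{-1}(\tfrac12+\varepsilon),\ \{\delta/(1-2\varepsilon)\}^{1/2}\big].$$

*Hence, for each fixed $\varepsilon$, $r^*/R\to1$ as $\delta\to0$ and as $\delta\to\infty$.*

For a numerical illustration, take $\varepsilon=0.05$ and $\delta=0.11$. Then $R\approx0.53$ and $Ef'(G)^2\approx0.09$, so the condition holds. Replacing 5% of the data raises the minimax error from 0.33 to 0.53, although the bias of the univariate median is only 0.13.

## 5. Unknown proportion of contamination

Kent and Tyler (1996) interpret their estimates as taking the proportion of bad observations from the data. We now ask how far any estimate can do this, that is, which error curves $\varepsilon\mapsto r_T(\delta,\varepsilon)$ a single estimate can have. In this section $\Sigma=I$ is known.

**Theorem 5.1.** *Fix $\delta>0$, and write $\bar\varepsilon=(\varepsilon_1+\varepsilon_2)/2$ for $\varepsilon_1,\varepsilon_2\in[0,\frac12)$.*

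(a) *Let $B$ be continuous on $[0,\frac12)$, and suppose that for all $\varepsilon_1,\varepsilon_2$,*

$$B(\varepsilon_1)+B(\varepsilon_2)\ge2R(\delta,\bar\varepsilon).\tag{5.1}$$

*Then one estimate $T$ satisfies $r_T(\delta,\varepsilon)\le B(\varepsilon)$ for all $\varepsilon$.*

(b) *Conversely, for any $T$, the curve $B=r_T(\delta,\cdot)$ satisfies (5.1) whenever Condition 4.1 holds at $(\delta,\bar\varepsilon)$.*

(c) *No estimate is minimax simultaneously for all $\varepsilon$ in an interval $[0,\varepsilon_1]$ with $\varepsilon_1>0$.*

In particular, every continuous convex majorant of $R(\delta,\cdot)$ can be attained. Also, an estimate which is fully efficient on clean data has error at least $2R(\delta,\varepsilon)-\sqrt\delta$ at contamination $2\varepsilon<\frac12$, provided that Condition 4.1 holds at $(\delta,\varepsilon)$.

## 6. Indices of local robustness

For fixed $p$, the linear approximation to a location vector has a sampling term with mean square $\alpha p/n$ and a contamination term of length at most $2G_1\varepsilon$. The factor 2 arises because a replacement removes one point and adds another. By analogy, we say that an estimate $T$, defined for all $n$ and $p$, has *indices* $(\alpha,\gamma)$ if

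$$\limsup_{\delta\to0}\ \delta^{-1/2}\,r_T(\delta,\kappa\sqrt\delta)\le\sqrt\alpha+2\gamma\kappa\qquad\text{for every }\kappa\ge0.$$

Hampel's problem then becomes that of minimizing $\gamma$ for given $\alpha$, over all estimates.

For a tuning constant $c>0$, define

$$u_c(z)=\{1-e^{(z^2-c^2)/2}\}_+,\qquad \alpha(c)=\frac{Eu_c(G)^2}{\{Eu_c(G)\}^2},\qquad\gamma(c)=\frac{\int_0^cu_c(z)\,dz}{Eu_c(G)},$$

and $J_c(t)=u_c\{\Phi^{-1}(t)\}/Eu_c(G)$. The estimate $T_{J_c}$ has a low breakdown point when $c$ is large. Following Kent and Tyler, we repair this by a constraint which is inactive near the model. Let the *constrained $L$-estimate* $T_c(Z;v)$ be the point nearest to $T_{J_c}(Z;v)$ in the interval

$$[\,\mathrm{med}-\mathrm{MAD},\ \mathrm{med}+\mathrm{MAD}\,],$$

where the median and the median absolute deviation are those of the $v'z_i$. Let $c_0\approx1.32$ be the unique positive root of $Eu_c'(G)^2=Eu_c(G)^2$.

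**Theorem 6.1.**

(a) *For every $c>0$, $T_c$ is affine equivariant and has indices $(\alpha(c),\gamma(c))$. Fewer than $n/2$ replacements cannot make it break down, and $r_{T_c}(\delta,\varepsilon)<\infty$ for all $\delta$ and all $\varepsilon<\frac12$.*

(b) *Let $c>c_0$. If any estimate has indices $(\alpha,\gamma)$ with $\alpha\le\alpha(c)$, then $\gamma\ge\gamma(c)$.*

Some rounded values are as follows.

| $c$ | $c_0$ | 2.0 | 2.3 |
|---|---|---|---|
| $\alpha(c)$ | 1.35 | 1.08 | 1.04 |
| $\gamma(c)$ | 1.49 | 1.84 | 2.06 |

Thus the trade-off is determined for efficiencies $1/\alpha$ between about 74% and 100%. In this range a breakdown point of $\frac12$ costs nothing locally. The influence function of the optimal estimate of $v'\mu$ has derivative proportional to $u_c$. It differs from Huber's score, which solves the univariate problem and whose derivative is an indicator function.

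## 7. Point estimates

Call $T$ a *point estimate* if $T(Z;v)=v'\hat\mu(Z)$ for some vector $\hat\mu(Z)$.

**Theorem 7.1.** *Let $\Sigma=I$ and $0<\varepsilon<\frac12$. Some point estimate has $r_T\le\sqrt2\,R$, and every point estimate has*

$$r_T(\delta,\varepsilon)\ge\Big(\delta\,\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\Big)^{1/2}.\tag{7.1}$$

By (3.2), $R=\sqrt\delta+O\{\varepsilon\sqrt{\log(1/\varepsilon)}\}$ as $\varepsilon\to0$, whereas the right side of (7.1) exceeds $\sqrt\delta+\sqrt{\delta\varepsilon}$. For fixed $\delta$ and small $\varepsilon>0$, it is therefore strictly better to estimate each linear combination separately than to use any location vector. A term of order $\sqrt{\delta\varepsilon}$ also appears in the sensitivity bounds of Iverson, Kamath, Mouzakis and Smith (2026).

## APPENDIX

Unless stated otherwise, $X$ is a standard sample, regarded as an $n\times p$ matrix. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\mathbf 1$ for a vector of ones, and $W_2$ for the quadratic Wasserstein distance. Scalar functions act on vectors coordinatewise. For a unit vector $v$, $F_v$ and $Q_v$ are the empirical distribution and quantile function of $Xv$.

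The first lemma is a uniform form of the bound of Montanari and Zhou (2022).

**Lemma A.1.** *For any sequence $p=p(n)$, $\ \sup_vW_2(F_v,\Phi)\le\sqrt{p/n}+o_P(1)$.*

*Proof.* We use the following case of the inequality of Gordon (1985). Let $U_{ij}$ and $V_{ij}$ be finite centered Gaussian arrays with $EU_{ij}U_{lk}\ge EV_{ij}V_{lk}$, and with equality when $i=l$. Then, for any constants $c_{ij}$,

$$E\max_i\min_j(U_{ij}+c_{ij})\le E\max_i\min_j(V_{ij}+c_{ij}).$$

For $y\in\mathbb R^n$, let $H(y)$ be $\sqrt n$ times the $W_2$ distance from the empirical distribution of $y$ to $\Phi$. Since $H$ is 1-Lipschitz,

$$H(x)=\sup_y\min_{|w|=1}\{H(y)+w'(x-y)\}.$$

Take $i=(v,y)$, $j=w$, $c_{ij}=H(y)-w'y$, $U_{ij}=w'Xv+G$ and $V_{ij}=w'g_1+v'g_2$, where $G$, $g_1$ and $g_2$ are independent and standard normal. The difference of the covariances is $(1-w'\tilde w)(1-v'\tilde v)\ge0$, which vanishes when $v=\tilde v$. Approximation by finite index sets gives

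$$E\sup_vH(Xv)\le EH(g_1)+E|g_2|\le o(\sqrt n)+\sqrt p.$$

The supremum is a 1-Lipschitz function of $X$, so its variance is at most 1. □

**Proof of Theorem 3.1.** For $Z\in\mathcal N_\varepsilon(X)$ we have $Q_{Z,v}(t)\ge Q_v(t-\varepsilon)$. By the symmetry of $J$, $T_J$ is odd in $v$, and $-\int J(t)\Phi^{-1}(t-\varepsilon)\,dt=\int Jb$. Hence

$$\mathcal E_\varepsilon(T_J)\le\int Jb+\sup_v\int J(t)\{\Phi^{-1}(t-\varepsilon)-Q_v(t-\varepsilon)\}\,dt.\tag{A.1}$$

Since $\|Q_v-\Phi^{-1}\|_2=W_2(F_v,\Phi)$, the Cauchy–Schwarz inequality and Lemma A.1 give (3.1). Finally,

$$R-\int Jb\le\int J\,(R-b)_+\le\sqrt\delta\,\|J\|_2,$$

with equality throughout for $J=J^*$. □

**The least favorable projection.** Fix $\delta>0$ and $0<\varepsilon<\frac12$. Define $\beta(s)>0$ by

$$\Phi\{s+\beta(s)\}-\Phi\{s-\beta(s)\}=2\varepsilon.$$

The function $\beta$ is even and unbounded, and $\beta'(s)=\tanh\{s\beta(s)\}$. The map $s\mapsto s-\beta(s)$ is increasing onto $\{g:a(g)<\infty\}$, and $a\{s-\beta(s)\}=\beta(s)$. In particular $R>\min b=\beta(0)$, so $\beta(s_0)=R$ for exactly one $s_0>0$. Put

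$$u(s)=\{R-\beta(s)\}_+,\qquad\psi(s)=\int_0^su,\qquad h(s)=s-R+u(s).$$

Then $u$ is even, Lipschitz, supported on $[-s_0,s_0]$, and smooth except at $\pm s_0$. Also $|u'|\le1-c_1$ for some $c_1>0$, so $h$ is an increasing bi-Lipschitz bijection. For $|s|\le s_0$ we have $h(s)=s-\beta(s)$, and for other $s$ we have $a\{h(s)\}>R$. Thus $u=f\circ h$.

Let $S=h^{-1}(G)=R+G-f(G)$ have distribution $\pi$ and density $m=(\phi\circ h)h'$. Then

$$m(s)=\frac{\phi(s)e^{-\beta(s)^2/2}}{\cosh\{s\beta(s)\}}\quad(|s|<s_0),\qquad m(s)=\phi(s-R)\quad(|s|>s_0).$$

The first expression is even in $s$. Therefore

$$\int\{m(s)-m(-s)\}_+\,ds=\Phi(s_0+R)-\Phi(s_0-R)=2\varepsilon.\tag{A.2}$$

Put $d=u'(S)$, so that $f'(G)=d/(1+d)$. Gaussian integration by parts gives

$$\lambda:=-E\{u(S)(S-R)\}=\delta-E\{Gf(G)\}=\delta-E\frac d{1+d}.\tag{A.3}$$

Let $\pi_v$ be the empirical distribution of $R\mathbf 1+Xv$, and let $\omega_n=\min_vW_2(\pi_v,\pi)$. The next lemma is close to the case $q=1$ of Corollary 3.1 of Montanari and Zhou (2024). We prove the form which we need.

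**Lemma A.2.** *Under Condition 4.1, $\omega_n\to0$ in probability.*

*Proof.* Fix $k$, and let $\xi_0\sim N_n(0,I)$ be independent of $X$. We reveal $X$ along orthonormal vectors $e_1,\dots,e_k\in\mathbb R^n$ and $v_1,\dots,v_k\in\mathbb R^p$. Let $P_t$ and $\tilde P_t$ be the projections orthogonal to the first $t$ vectors of the two lists. At step $t$, choose $e_t$ as a function of the past, put $y_t=\tilde P_{t-1}X'e_t$ and $v_t=-y_t/|y_t|$, and reveal $y_t$ and then $P_tXv_t$.

By induction, conditionally on the first $t$ steps, $P_tXv$ for $v$ in the range of $\tilde P_t$ is given by a standard Gaussian matrix. Hence $|y_t|=\sqrt p+O_P(1)$, and $P_tXv_t$ is conditionally standard normal in the range of $P_t$. Complete it, by independent components along $e_1,\dots,e_t$, to a vector $\xi_t\sim N_n(0,I)$ independent of the past. For $j<t$, $X'e_j$ lies in the span of $v_1,\dots,v_j$, so $e_j'Xv_t=0$. Therefore

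$$Xv_t=P_t\xi_t-|y_t|e_t=\xi_t-\sqrt p\,e_t+O_P(1).\tag{A.4}$$

We now specify the $e_t$. Start with $g^0=\xi_0$. Given $g^{t-1}$, choose $e_t$ by Gram–Schmidt orthogonalization, arbitrarily in degenerate cases, so that

$$f(g^{t-1})/|f(g^{t-1})|=\sum_{j=1}^t\theta_{tj}e_j,$$

and set $g^t=\sum_j\theta_{tj}\xi_j$. Each $g^t$ is a combination of the independent vectors $\xi_0,\dots,\xi_k$ with a unit coefficient vector. Let $q_t$ be the inner product of the coefficient vectors of $g^t$ and $g^{t+1}$.

The law of large numbers holds uniformly over pairs of unit coefficient vectors. It gives $|f(g^t)|^2/n\to\delta$ and

$$q_0=0,\qquad q_{t+1}=\Gamma(q_t)+o_P(1),$$

where $\Gamma(q)=Ef(G_1)f(G_2)/\delta$ for standard normal variables with correlation $q$. By the Hermite expansion, $\Gamma$ is a probability generating function, with $\Gamma(0)>0$ and $\Gamma'(1)=Ef'(G)^2/\delta\le1$. Its iterates from 0 therefore tend to 1.

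For the unit vector $v=\sum_j\theta_{kj}v_j$, (A.4) gives $Xv=g^k-f(g^{k-1})+o_P(\sqrt n)$. The empirical distribution of $g^{k-1}$ tends to $\Phi$ in $W_2$, by Lemma A.1 in dimension $k+1$. Since $f$ is Lipschitz,

$$\omega_n\le(2-2q_{k-1})^{1/2}+o_P(1).$$

As $k$ is arbitrary, the lemma follows. □

For $0<w\le1$, define

$$\ell(w)=\frac\delta w-E\frac d{1+wd},\qquad\Theta(w)=\delta\log\frac\delta w+E\log(1+wd)+\lambda w-\delta.$$

Then $\ell(0+)=\infty$, $\ell(1)=\lambda$ and $\Theta'=\lambda-\ell$. Moreover,

$$w^2\ell'(w)=E\Big(\frac{wd}{1+wd}\Big)^2-\delta$$

increases strictly from $-\delta$ to $Ef'(G)^2-\delta$. Let $w_0$ be the smallest root of $\ell(w)=\lambda$. If Condition 4.1 holds, then $w_0=1$. If it fails, then $\ell$ first decreases and then increases, so that $w_0<1$ and $\ell<\lambda$ on $(w_0,1)$. In both cases $\ell'<0$ on $(0,w_0)$. Thus

$$\chi:=\Theta(1)-\Theta(w_0)$$

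is zero under Condition 4.1 and positive otherwise.

Let $D_v=\operatorname{diag}\{u'(R+x_i'v)\}$, with $u'(\pm s_0)=0$. Let $M(v,l)$ be the compression of $n^{-1}X'D_vX+lI$ to $v^\perp$.

**Lemma A.3.** *For every $\eta>0$ there is $\tau>0$ such that, with probability tending to 1,*

$$\log|\det M(v,l)|\le n\{\Theta(w_0)+\eta\}$$

*for all $v$ and $l$ with $W_2(\pi_v,\pi)\le\tau$ and $|l-\lambda|\le\tau$.*

*Proof.* (i) *The limit.* Let $D$ be a nonrandom diagonal matrix with entries in $[-1,1]$, whose empirical distribution tends to the law of $d$. By Silverstein and Bai (1995), the spectral distribution of $n^{-1}X'DX$ converges to a nonrandom law $\nu$. For $\operatorname{Im}z>0$, the number $\delta\int(x-z)^{-1}d\nu(x)$ is the unique solution $w$ of $\ell(w)=-z$ in the upper half-plane. The support of $\nu$ is bounded, since $\|X\|_{\rm op}\le C\sqrt n$ with probability tending to 1.

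Near any point of $(0,w_0)$, the function $-\ell$ is analytic with positive derivative. Its local inverse preserves the upper half-plane, and so coincides there with this solution. By Stieltjes inversion, $\nu$ has no mass in $(-\infty,-\lambda)$, and

$$\delta\int\{x+\ell(w)\}^{-1}d\nu(x)=w,\qquad0<w<w_0.$$

It follows that

$$\delta\int\log\{x+\ell(w)\}\,d\nu(x)=\delta\log\frac\delta w+E\log(1+wd)+w\ell(w)-\delta,$$

because both sides have derivative $w\ell'(w)$ and their difference vanishes as $w\to0$. Letting $w\uparrow w_0$ gives $\delta\int\log(x+\lambda)\,d\nu=\Theta(w_0)$. We may therefore choose $\zeta>0$ such that $H(x)=\log\max(|x|,\zeta)$ satisfies

$$\delta\int H(x+\lambda)\,d\nu(x)<\Theta(w_0)+\eta/2.$$

(ii) *Uniformity.* We use concentration of the spectral measure, as in Guionnet and Zeitouni (2000). For diagonal $D$ with entries in $[-1,1]$, and $|l-\lambda|\le1$, put

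$$K(D,l)=\operatorname{tr}H(n^{-1}\bar X'D\bar X+lI),$$

where $\bar X$ is the projection of $X$ onto the ball $|X|\le2\sqrt{np}$. With probability tending to 1, $\bar X=X$.

On symmetric matrices, $\operatorname{tr}H$ is $\zeta^{-1}$-Lipschitz for the trace norm. Hence $K(D,l)$ is Lipschitz in $X$, with constant $4\zeta^{-1}\sqrt{p/n}$. For fixed $t>0$, it deviates from its mean by $tn$ with probability at most $2e^{-c_2t^2n^2}$. Changing $l$ and the entries of $D$ by at most $t$ changes $K$ by at most $5tp/\zeta$. A union bound over a grid of $e^{O(n)}$ points now gives

$$\sup_{D,l}|K(D,l)-EK(D,l)|=o_P(n).\tag{A.5}$$

Let $s\in\mathbb R^n$ be nonrandom, with empirical distribution tending to $\pi$, and let $l\to\lambda$. Since $u'$ is continuous $\pi$-a.e., part (i) and (A.5) show that

$$n^{-1}EK(\operatorname{diag}u'(s),l)\to\delta\int H(x+\lambda)\,d\nu(x).$$

By a subsequence argument there is $\tau>0$ such that, for large $n$, the left side is at most $\Theta(w_0)+\eta/2$ whenever the empirical distribution of $s$ is within $\tau$ of $\pi$ and $|l-\lambda|\le\tau$. Now apply (A.5) with $D=D_v$. By interlacing, compression to $v^\perp$ changes $\operatorname{tr}H$ by $O(1)$ when $\|X\|_{\rm op}\le C\sqrt n$. Finally, $\log|\det M|\le\operatorname{tr}H(M)$. □

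**The planted model.** Let $v$ be uniform on the unit sphere, let $s\in\mathbb R^n$ have independent entries with law $\pi$, and let $N$ be a standard Gaussian $n\times p$ matrix, all three independent. Write $\mathbf u=u(s)$. Let $P^*$ be the distribution of

$$X^*=(s-R\mathbf 1)v'+(I+\mathbf u\mathbf u')^{-1/2}N(I-vv').\tag{A.6}$$

To compare $X$ with $X^*$, take $\xi\sim N_p(0,I)$ independent of $X$, and let $\hat v$ be a measurable minimizer on the unit sphere of

$$\sum_i\psi(R+x_i'v)-\xi'v.$$

For fixed $g$, the function $y\mapsto\psi(y)+\frac12(y-R-g)^2$ has derivative $h(y)-g$. It is therefore $c_1$-strongly convex, with minimum at $h^{-1}(g)$. Integrate this fact over an optimal coupling of $y\sim\pi_v$ and $G$. Lemma A.1 and the identity $E(S-R-G)^2=\delta$ give, uniformly in $v$,

$$\int\psi\,d\pi_v\ge\int\psi\,d\pi+\tfrac12c_1W_2(\pi_v,\pi)^2-o_P(1).$$

On the other hand, $\psi$ is $R$-Lipschitz and $|\xi|=o_P(n)$. Comparing $\hat v$ with a direction which attains $\omega_n$, we get

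$$\tfrac12c_1W_2(\pi_{\hat v},\pi)^2\le R\,\omega_n+o_P(1).\tag{A.7}$$

**Lemma A.4.** *For every $\eta>0$ there is $\tau>0$ such that, uniformly over Borel sets $\mathcal B$ of matrices,*

$$P\{X\in\mathcal B,\ W_2(\pi_{\hat v},\pi)\le\tau\}\le e^{n(\eta-\chi)}P^*(\mathcal B)+o(1).$$

*Proof.* Below, $\eta'$ denotes nonrandom quantities which can be made arbitrarily small by taking $\tau$ small and then $n$ large. For a unit vector $v$, write $s=R\mathbf 1+Xv$, $\mathbf u=u(s)$ and $Y=X(I-vv')$. Consider the locally Lipschitz map

$$\Psi(v,k)=X'\mathbf u+kv=Y'\mathbf u+(\mathbf u'Xv+k)v$$

from $\mathbb S^{p-1}\times\mathbb R$ to $\mathbb R^p$. Its Jacobian is $n^{p-1}|\det M(v,k/n)|$ almost everywhere.

The Lagrange condition says that $\xi=\Psi(\hat v,k)$ for some $k$. Except with probability $o(1)$ we have $|\xi|\le n^{2/3}$. Then $W_2(\pi_{\hat v},\pi)\le\tau$ implies $\xi\in\Psi(\mathcal A)$, where

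$$\mathcal A=\{(v,k):W_2(\pi_v,\pi)\le\tau,\ |\mathbf u'Xv+k|\le n^{2/3}\}.$$

Let $\phi_j$ be the standard normal density in dimension $j$. The area formula gives

$$P\{\xi\in\Psi(\mathcal A)\mid X\}\le\int_{\mathcal A}\phi(\mathbf u'Xv+k)\,\phi_{p-1}(Y'\mathbf u)\,n^{p-1}|\det M(v,k/n)|\,dk\,dv.$$

On $\mathcal A$ we have $|k/n-\lambda|\le\eta'$, by (A.3). Discard the exceptional event of Lemma A.3, bound the determinant, and integrate over $k$. The probability in the lemma is then at most $o(1)$ plus

$$|\mathbb S^{p-1}|\,n^{p-1}e^{n\{\Theta(w_0)+\eta'\}}\,E\big[1_{\mathcal B}(X)\,1\{W_2(\pi_v,\pi)\le\tau\}\,\phi_{p-1}(Y'\mathbf u)\big],\tag{A.8}$$

where $v$ is now uniform and independent of $X$.

Given $v$, the $s_i$ are independent $N(R,1)$ variables, independent of $Y$. We make two changes of measure. First, multiplying the law of $Y$ by $\phi_{p-1}(Y'\mathbf u)$ gives $\{2\pi(1+|\mathbf u|^2)\}^{-(p-1)/2}$ times the law of the second term of (A.6). (In this constant $\pi$ has its usual meaning.) On the event in (A.8), $|\mathbf u|^2/n$ is within $\eta'$ of $\delta$. By Stirling's formula,

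$$|\mathbb S^{p-1}|\,n^{p-1}\{2\pi(1+|\mathbf u|^2)\}^{-(p-1)/2}\le\exp\{n(\tfrac12\delta-\delta\log\delta+\eta')\}.$$

Second, change the density of each $s_i$ to $m$. The log-likelihood ratio is

$$\log\frac{\phi(y-R)}{m(y)}=u(y)h(y)-\tfrac12u(y)^2-\log\{1+u'(y)\}.$$

It is bounded, and continuous except at two points. By (A.3), its mean under $m$ is $\frac12\delta-\lambda-E\log(1+d)$. On the event in (A.8), its average over the $s_i$ is within $\eta'$ of this mean.

After the two changes, $X$ has law $P^*$. The two exponents add up to

$$\delta-\delta\log\delta-\lambda-E\log(1+d)=-\Theta(1).$$

Thus (A.8) is at most $e^{n(\eta'-\chi)}P^*(\mathcal B)$. □

**Proof of Theorem 4.2.** (i) *The planted model is close to a standard sample.* In (A.6), write $s=R\mathbf 1+g-f(g)$, $\mathbf u=f(g)$ and $v=y/|y|$, with $g$ and $y$ standard normal vectors. Then $X^*=\Lambda(g,y,N)$ is a function of a standard Gaussian vector. For a suitable $C$, the set

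$$\Omega=\{|g|^2\le2n,\ |f(g)|^2\ge n\delta/2,\ |y|^2\ge p/2,\ \|N\|_{\rm op}\le C\sqrt n\}$$

has probability at least $1-e^{-c_3n}$ for large $n$. We have

$$(I+\mathbf u\mathbf u')^{-1/2}=I-\{1-(1+|\mathbf u|^2)^{-1/2}\}\,\mathbf u\mathbf u'/|\mathbf u|^2.$$

On $\Omega$, this matrix and $v$ are Lipschitz functions of $g$ and $y$ with constants $O(n^{-1/2})$. They multiply factors of operator norm $O(\sqrt n)$. Hence $\Lambda$ is Lipschitz on $\Omega$, with a constant $L$ not depending on $n$.

Fix $\theta>0$, and let $\mathcal B$ be closed with $P(X\in\mathcal B)\ge\theta$. By Lemma A.2 and (A.7), $W_2(\pi_{\hat v},\pi)\to0$ in probability. So Lemma A.4 shows that, for every $\eta>0$, the set $\Omega\cap\Lambda^{-1}\mathcal B$ has probability at least $e^{-\eta n}$ for large $n$, uniformly in $\mathcal B$.

Two sets at distance $t$ have Gaussian measures whose product is at most $e^{-t^2/4}$. Take $t=\theta\sqrt n/L$ and $\eta<\theta^2/(4L^2)$. It follows that the closed $\theta\sqrt n$-neighborhood $\mathcal B^+$ of $\mathcal B$ has $P^*$-probability tending to 1, uniformly in $\mathcal B$. Thus, for large $n$,

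$$P(X\in\mathcal B)\le P^*(\mathcal B^+)+\theta\quad\text{for all closed }\mathcal B.$$

By the theorem of Strassen (1965), this inequality implies the existence of a coupling with $P(|X-X^*|>\theta\sqrt n)\le\theta$. Since $\theta$ is arbitrary, there is a coupling with $|X-X^*|=o_P(\sqrt n)$.

(ii) *A symmetry of the planted model.* Independently for each $i$, let $\tilde s_i=-s_i$ with probability $\min\{1,m(-s_i)/m(s_i)\}$, and let $\tilde s_i=s_i$ otherwise. Then $\tilde s_i$ has density $m$, and $P(s_i+\tilde s_i\ne0)=2\varepsilon$ by (A.2). Since $u$ is even, $u(\tilde s)=u(s)$.

Let $\tilde X^*$ be given by (A.6) with $(\tilde s,-v,N)$ in place of $(s,v,N)$. It has law $P^*$, and the second term of (A.6) is unchanged. Therefore

$$\tilde x_i^*-x_i^*=(2R-s_i-\tilde s_i)v.$$

By (i) and the gluing of couplings, we may add to the probability space two standard samples $X^0$ and $\tilde X^0$, within $o_P(\sqrt n)$ of $X^*$ and $\tilde X^*$ respectively.

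(iii) *Exact agreement.* Let $t=r/R$ and $\sigma^2=1-t^2$, and set

$$x_i=tx_i^0+\sigma y_i,\qquad\tilde x_i=t\tilde x_i^0+\sigma\tilde y_i.$$

Conditionally on all earlier variables, the pairs $(y_i,\tilde y_i)$ are to be independent, with $N_p(0,I)$ marginals. Then $X$ and $\tilde X$ are standard samples. Couple each pair so as to maximize the probability that $\tilde x_i=x_i+2rv$. The conditional probability of failure is the total variation distance $V(|\tilde x_i^0-x_i^0-2Rv|)$, where $V(z)=2\Phi\{tz/(2\sigma)\}-1$.

The function $V$ is Lipschitz, $V(0)=0$ and $V<1$. The proportion of failures therefore converges in probability to $EV(|s_1+\tilde s_1|)$, which is strictly less than $2\varepsilon$. □

**Lemma A.5.** *Let $X$ and $\tilde X$ be standard samples and let $\Delta$ be a random vector. Suppose that, with probability tending to 1, $|\Delta|>r_1+r_2$ and $\tilde x_i=x_i+\Delta$ for all but $\lfloor\varepsilon_1n\rfloor+\lfloor\varepsilon_2n\rfloor$ indices. Then every estimate $T$ satisfies*

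$$\sup_\mu P_{\mu,I}\{\mathcal E_{\varepsilon_1}(T)>r_1\}+\sup_\mu P_{\mu,I}\{\mathcal E_{\varepsilon_2}(T)>r_2\}\ge1-o(1).$$

*Proof.* Draw $\mu\sim N_p(0,k_n^2I)$ independently, and put $\tilde\mu=\mu-\Delta$. The total variation distance between the laws of $(\tilde\mu,\tilde X)$ and $(\mu,X)$ is at most $E\min(1,|\Delta|/k_n)$. This tends to 0 if $k_n$ grows fast enough.

On the stated event, the samples $(\mu+x_i)$ and $(\tilde\mu+\tilde x_i)$ agree outside the exceptional indices. Hence one data set $Z$ is within $\varepsilon_1n$ replacements of the first and $\varepsilon_2n$ replacements of the second. For $v=\Delta/|\Delta|$, the number $T(Z;v)$ cannot be both within $r_1$ of $v'\mu$ and within $r_2$ of $v'\tilde\mu$. □

**Proof of Theorem 4.1.** (a) For $\varepsilon>0$, apply Theorem 4.2 with a radius between $r$ and $R$, and then Lemma A.5 with $\varepsilon_1=\varepsilon_2=\varepsilon$ and $r_1=r_2=r$. For $\varepsilon=0$, use instead the standard sample $\tilde x_i=x_i-2\bar x$, noting that $|\bar x|\to\sqrt\delta$. The upper bound is Theorem 3.1.

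(b) Here $\chi>0$. Apply Lemma A.4 with $\eta<\chi$ and with $\mathcal B$ the whole space. It gives $P\{W_2(\pi_{\hat v},\pi)\le\tau\}\to0$. By (A.7), there is then $\omega>0$ with $P(\omega_n\ge\omega)\to1$.

In (A.1), take $J=J^*$ and substitute $t=\Phi(g)+\varepsilon$. With $U_v=G-Q_v\{\Phi(G)\}$, and with expectations over $G$ only, we obtain

$$\mathcal E_\varepsilon(T_{J^*})\le R+\sup_v\frac{E\{f(G)U_v\}-\delta}{Ef(G)}.$$

Lemma A.1 gives $EU_v^2\le\delta+o_P(1)$. Also $f(G)-U_v=R+Q_v\{\Phi(G)\}-S$ is a difference of variables with laws $\pi_v$ and $\pi$, so its mean square is at least $\omega_n^2$. Hence $2E\{f(G)U_v\}\le2\delta-\omega_n^2+o_P(1)$, uniformly in $v$. Thus $r_{T_{J^*}}\le R-\omega^2/\{2Ef(G)\}$. □

**Proof of Corollary 4.1.** For $r>R$, take

$$C(Z)=\{y:|T_{J^*}(Z;v)-v'y|\le r\text{ for all unit }v\}.\tag{A.9}$$

Conversely, given a region of diameter at most $2r$, let $T(Z;v)$ be the midpoint of the smallest closed interval containing $v'C(Z)$. Coverage implies $\mathcal E_\varepsilon(T)\le r$, and Theorem 4.1(a) applies. □

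**Proof of Theorem 4.3.** (a) By (4.1),

$$|f'(g)|\le\min\{a(g),R\}\,(|g|+R)\,e^{2R(|g|+R)}.\tag{A.10}$$

As $\varepsilon\to0$, $R$ stays bounded by (3.2), and $a(g)\to0$. So $Ef'(G)^2\to0$ by dominated convergence.

(b) Write $\|u_c\|^2=Eu_c(G)^2$ and $\kappa(c)=\phi(c)/\|u_c\|$. The function $\kappa(c)$ decreases continuously from $\infty$ to 0. Let $\varepsilon=\kappa(c)\sqrt\delta$ and $\delta\to0$. Then $a(g)/\sqrt\delta\to\kappa(c)/\phi(g)$, uniformly on compact sets. The equation $Ef(G)^2=\delta$ shows that $R/\sqrt\delta$ is bounded, and that every limit point $x$ satisfies $E\{x-\kappa(c)/\phi(G)\}_+^2=1$. Since $u_c=\{1-\phi(c)/\phi\}_+$, we get

$$R/\sqrt\delta\to1/\|u_c\|=\sqrt{\alpha(c)}+2\gamma(c)\kappa(c).\tag{A.11}$$

The equality follows from $Eu_c(G)=\|u_c\|^2+\phi(c)\int_{-c}^cu_c$. By (4.1), (A.10) and dominated convergence,

$$Ef'(G)^2/\delta\to Eu_c'(G)^2/\|u_c\|^2.$$

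Put $I(c)=\int_0^ce^{z^2/2}dz$. The difference $\|u_c\|^2-Eu_c'(G)^2$ is a positive multiple of

$$A(c)=\int_0^ce^{-z^2/2}dz-3ce^{-c^2/2}+2e^{-c^2}I(c).$$

We have $A'(c)=ce^{-c^2}\{3ce^{c^2/2}-4I(c)\}$. The factor in braces vanishes at 0 and has derivative $(3c^2-1)e^{c^2/2}$. So $A$ first decreases from $A(0)=0$ and then increases to a positive limit. It has exactly one positive zero $c_0$, and we take $\kappa_0=\kappa(c_0)$.

(c) The case $\varepsilon=0$ is contained in Theorem 4.1. Otherwise let $0<t<\Phi^{-1}(\frac12+\varepsilon)$. Take independent pairs $(g_i,\tilde g_i)$ of standard normal variables with

$$P(\tilde g_i\ne g_i+2t)=2\Phi(t)-1<2\varepsilon.$$

Independently take $y\sim N_p(0,I/n)$ and a standard sample $N$, and put $v=-y/|y|$. Each of the matrices $gv'+N(I-vv')$ and $\tilde gv'+N(I-vv')$ is a standard sample independent of $y$. Translate them to have means $y$ and $-y$, respectively. They remain standard samples. Their matched rows differ by a common vector whose length tends to $2t+2\sqrt\delta$. Lemma A.5 gives the first bound.

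For the second bound, let $\varepsilon'<\varepsilon$, and subtract from the first $\lceil(1-2\varepsilon')n\rceil$ points of a standard sample twice their mean. The result is a standard sample, and the length of the shift tends to $2\{\delta/(1-2\varepsilon')\}^{1/2}$. Apply Lemma A.5 again. The limits of $r^*/R$ follow from (3.2) and from $R\to\min b=\Phi^{-1}(\frac12+\varepsilon)$ as $\delta\to0$. □

**Proof of Theorem 5.1.** (a) We intersect intervals, in the manner of Lepski (1990). By Lemma A.1, choose $\delta_n\to\delta$ such that $\sup_vW_2(F_v,\Phi)^2\le\delta_n$ with probability tending to 1. Call $(y,\varepsilon)$ *compatible* with a univariate data set if at most $\varepsilon n$ replacements turn it into a sample within $W_2$ distance $\sqrt{\delta_n}$ of $N(y,1)$.

Suppose that $(y_1,\varepsilon_1)$ and $(y_2,\varepsilon_2)$ are compatible with the same data. The two modified samples differ in at most $2\bar\varepsilon n$ points, so their quantile functions satisfy $Q_1(t-\bar\varepsilon)\le Q_2(t+\bar\varepsilon)$. Integration against the optimal weight function for $(\delta,\bar\varepsilon)$ gives

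$$y_1-y_2\le2\int J^*b+2\sqrt{\delta_n}\,\|J^*\|_2\le B(\varepsilon_1)+B(\varepsilon_2)+o(1).$$

Fix a finite set of levels. Let $T(Z;v)$ be the supremum of $y-B(\varepsilon)$ over the pairs which are compatible with the projected data and have $\varepsilon$ in this set. Put $T=0$ if there are none. Every such pair satisfies $|T-y|\le B(\varepsilon)+o(1)$. With probability tending to 1, $(v'\mu,\varepsilon)$ is compatible for all $v$ and all $Z\in\mathcal N_\varepsilon(X)$.

Now let the finite set increase, sufficiently slowly, to the rationals in $[0,\frac12)$. This proves the claim at rational levels. The other levels follow because $r_T$ is nondecreasing in $\varepsilon$ and $B$ is continuous.

(b) Apply Theorem 4.2 at $\bar\varepsilon$, and then Lemma A.5. The case $\bar\varepsilon=0$ is Theorem 4.1(a).

(c) Put $q(\varepsilon)=\{R(\delta,\varepsilon)-\sqrt\delta\}/\varepsilon$. If such an estimate existed, part (b) for the pair $(0,2\varepsilon)$ would give $q(\varepsilon)\le q(2\varepsilon)$ for all small $\varepsilon$. Then $q$ would be bounded along a sequence tending to 0. However, $\delta\le R\,Ef(G)$, so

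$$2(R-\sqrt\delta)\ge R-\delta/R\ge E\min\{a(G),R\}.$$

Since $a(g)/\varepsilon\to1/\phi(g)$ and $E\{1/\phi(G)\}=\infty$, Fatou's lemma gives $q(\varepsilon)\to\infty$. □

**Proof of Theorem 6.1.** (a) Equivariance is immediate. We have $\|J_c\|_2^2=\alpha(c)$, and $\varepsilon^{-1}\int J_cb\to2\gamma(c)$ as $\varepsilon\to0$. By (3.1), $T_{J_c}$ has the stated indices.

When $\delta$ and $\varepsilon$ are small, Lemma A.1 shows that, with probability tending to 1, all corrupted projections are uniformly close to $\Phi$ in the Lévy metric. Their medians are then near 0, as is $T_{J_c}$, while their median absolute deviations are near $\Phi^{-1}(\frac34)$. The constraint is therefore inactive.

If more than half of the projected points lie in $[-t,t]$, then $|T_c|\le3t$. This proves the statement on breakdown. The clean projections have second moments at most $(1+\sqrt\delta)^2+o_P(1)$. By Chebyshev's inequality, $r_{T_c}\le3(1+\sqrt\delta)(\frac12-\varepsilon)^{-1/2}$.

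(b) Since $\kappa(c)<\kappa_0$, Theorems 4.1 and 4.3(b), together with (A.11), give

$$\sqrt\alpha+2\gamma\kappa(c)\ge\sqrt{\alpha(c)}+2\gamma(c)\kappa(c).\qquad\square$$

**Proof of Theorem 7.1.** By Jung's theorem, a set of diameter $2r$ lies in a ball of radius $\sqrt2\,r$. The center of the smallest ball containing (A.9), with $r$ decreasing slowly to $R$, gives the upper bound.

For the lower bound, put $\varepsilon_n=\lfloor\varepsilon n\rfloor/n$. Let $\mathcal I$ be a random set of $\varepsilon_nn$ indices, independent of $X$. Let $\bar x_1$ and $\bar x_0$ be the means of the points inside and outside $\mathcal I$. Define

$$y_{\mathcal I}=\bar x_0-\sqrt{\varepsilon_n}\,(\bar x_1-\bar x_0)=\bar x-(\varepsilon_n+\sqrt{\varepsilon_n})(\bar x_1-\bar x_0).$$

The vector $\sqrt{\varepsilon_n}(\bar x_1-\bar x_0)$ has the same law as $\bar x_0$, and is independent of the residuals $x_i-\bar x_0$ for $i\notin\mathcal I$. Hence the points $x_i-y_{\mathcal I}$, $i\notin\mathcal I$, form a standard sample, which we complete with fresh points. The data $Z=(\mu+x_i)$ are thus a corruption of a normal sample centered at $\mu+y_{\mathcal I}$.

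Let $r>r_T$, and draw $\mu$ as in Lemma A.5. Then $|\hat\mu(Z)-\mu-y_{\mathcal I}|\le r$ with probability tending to 1. This holds simultaneously for $k$ independent choices of $\mathcal I$. Any two of these sets share $\varepsilon^2n+o_P(n)$ indices. The $k$ vectors $y_{\mathcal I}-\bar x$ are therefore asymptotically orthogonal, with squared lengths tending to

$$(\varepsilon+\sqrt\varepsilon)^2\frac{\delta}{\varepsilon(1-\varepsilon)}=\delta\,\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}.$$

They lie in one ball of radius $r$, so $r^2$ is at least $1-1/k$ times this value. Let $k\to\infty$. □
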